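\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Sc}{\mathrm{Sc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Eigenvector convergence of Gaussian kernelized graph Laplacian:\\ lower bounds and the role of the embedding}
\author{Claude}
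\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how fast the eigenvectors of the Gaussian kernelized graph Laplacian, un-normalized or random-walk, can converge in 2-norm when $N$ points are sampled uniformly from a closed submanifold of dimension $d\ge3$. The answer depends on an order $m\in\{1,2,\dots,\infty\}$ attached to the embedding. If $m$ is finite, infinitely many eigenspaces have error at least of order $N^{-2m/(4m+d-2)}$ for every vanishing bandwidth above the connectivity scale. If moreover $m\ge2$, a suitable bandwidth attains this rate on every fixed eigenspace. Every value of $m$ occurs. The case $m=\infty$ allows rates arbitrarily close to $N^{-1/2}$, and we characterize it by two identities on the chords of the manifold. Homogeneity is neither necessary nor sufficient for it. Finally, every closed Riemannian manifold of dimension $d\ge3$ has an isometric embedding on which the un-normalized Laplacian has eigenvector rate $N^{-4/(d+6)}$, the square of the rate of Cheng and Wu. For negatively curved non-Einstein metrics, no isometric embedding improves this rate on all eigenspaces.
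\end{abstract}

\section{Introduction}

Laplacian Eigenmaps \cite{BN} and Diffusion Maps \cite{CL} represent data by the low-lying eigenvectors of a graph Laplacian. For $N$ samples on a $d$-dimensional manifold, these vectors approximate Laplace-Beltrami eigenfunctions. For the Gaussian kernel with time parameter $\epsilon$, Cheng and Wu \cite{CW} bounded the 2-norm error by $O(\epsilon+\sqrt{\log N/(N\epsilon^{d/2+1})})$, which gives the rate $N^{-2/(d+6)}$ up to a logarithm.

Their experiments on a circle and a sphere showed a much smaller eigenvector error, close to $N^{-1/2}$, at bandwidths far too large for estimating eigenvalues. They suggested that the symmetry of the two manifolds may be responsible \cite[Section 7.1]{CW}, and left the explanation open.

The current work determines on which manifolds this happens, and what is possible on the others. A bias term that commutes with the Laplace-Beltrami operator moves the eigenvalues but not the eigenspaces. The eigenvector rate is therefore set by the first bias term that does not commute. We call its index $m$ the \emph{bias order}. For uniform samples and $d\ge3$ we show the following.

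\vspace{4pt}
$\bullet$ The error is at least of order $\epsilon^m+(N\epsilon^{d/2-1})^{-1/2}$ on infinitely many eigenspaces, down to the connectivity scale. A matching upper bound holds when $\epsilon^{d/2+2}\gg\log N/N$.

\vspace{4pt}
$\bullet$ We have $m=\infty$ exactly when the two chord identities \eqref{eq:chord} hold. Otherwise $m$ is bounded in terms of the intrinsic and ambient dimensions, so the rate is polynomially slower than $N^{-1/2}$.

\vspace{4pt}
$\bullet$ The rate is not a property of the Riemannian metric. One flat torus has isometric embeddings of every bias order. For the un-normalized Laplacian, every metric has an embedding with $m\ge2$, and an open set of metrics has none with $m\ge3$.

\vspace{4pt}
Table \ref{tab:summary} summarizes the rates. Section \ref{sec:prelim} collects preliminaries, and Section \ref{sec:rigid} characterizes $m=\infty$. Sections \ref{sec:LB} and \ref{sec:UB} prove the lower bound (LB) and the upper bound (UB). Sections \ref{sec:nash} and \ref{sec:ex} contain the constructions.

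\begin{table}[t]
\centering\small
\caption{Eigenvector rates for uniform samples and $d\ge3$. ``UB'' holds for every fixed eigenspace at a suitable $\epsilon$. ``LB'' holds for infinitely many eigenspaces and every $\epsilon$ satisfying (B0).}
\label{tab:summary}
\vspace{4pt}
\begin{tabular}{l|c|c|l}
\hline
Embedded manifold & Laplacian & $m$ & Rate\\
\hline
hypersurface other than a round sphere & $L_{rw}$ & $1$ & LB $N^{-2/(d+2)}$\\
any metric, suitable embedding & $L_{un}$ & $\ge2$ & UB $N^{-4/(d+6)}$\\
negatively curved non-Einstein, any embedding & both & $\le2$ & LB $N^{-4/(d+6)}$\\
flat torus, suitable embedding & both & $2,3,\dots$ & UB, LB $N^{-2m/(4m+d-2)}$\\
chord identities \eqref{eq:chord} hold & both & $\infty$ & UB $N^{-1/2+o(1)}$\\
\hline
\end{tabular}
\end{table}

{\bf Notations}. Positive constants $c,C$ may depend on the manifold and on the fixed eigenvalue or functions under study, but not on $N$ or $\epsilon$. We write ``w.h.p.'' for ``with probability tending to one''. The symbols $O_P$ and $o_P$ have their usual meaning. Euclidean norms and products are $|x|$ and $x\cdot y$, and $\|\cdot\|$ of a linear map is its operator norm.

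\subsection{Overview of main results}

\subsubsection{Set-up and assumptions}

The following is assumed throughout.

\begin{assumption}
$\M\subset\R^D$ is a compact connected $C^\infty$ submanifold of dimension $d$ without boundary. The points $x_1,\dots,x_N$ are i.i.d.\ with law $d\nu=p\,dV$, where $p=1/\mathrm{Vol}(\M)$.
\end{assumption}

Let $K_\epsilon(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon}$ and $\hat K_{ij}=K_\epsilon(x_i,x_j)/(pN)$. Let $\hat D$ be the diagonal matrix of row sums of $\hat K$. As in \cite{CW},
\[
L_{un}=\epsilon^{-1}(\hat D-\hat K),\qquad L_{rw}=\hat D^{-1}L_{un}.
\]
We write $L$ for either matrix, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and a basis of eigenvectors $v_k$. Put
\[
n:=N\epsilon^{d/2},\qquad \sigma:=\sqrt{\epsilon/n}=(N\epsilon^{d/2-1})^{-1/2}.
\]
The bandwidth $\epsilon=\epsilon_N$ is deterministic and satisfies one of
\[
\text{(B0)}\quad \epsilon\to0,\ \ n/\log N\to\infty;
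\qquad\qquad
\text{(B2)}\quad \epsilon\to0,\ \ n\epsilon^2/\log N\to\infty.
\]
Here (B0) is the connectivity regime, and (B2) is essentially the regime of the eigen-convergence theorems of \cite{CW}.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\nu)$, and $\langle u,v\rangle_N=N^{-1}u^Tv$ on $\R^N$. Set $\rho f=(f(x_i))_{i\le N}$. Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\psi_k$. For an eigenvalue $\mu$, let $I_\mu=\{k:\mu_k=\mu\}$, and let $E_\mu$ and $\hat E_\mu$ be the spans of the $\psi_k$ and of the $v_k$ with $k\in I_\mu$. The eigenvector error is
\[
\Err_\mu:=\max_{\psi\in E_\mu,\ \|\psi\|=1}\ \min_{v\in\hat E_\mu}\|\rho\psi-v\|_N .
\]
For a simple eigenvalue and $\|v_k\|_N=1$, this equals $\|\rho\psi_k\|_N\min_\alpha\|v_k-\alpha\rho\psi_k\|_N$. Up to a factor $1+o_P(1)$, it is thus the error in \cite{CW} with the best scalar $\alpha$.

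\subsubsection{Bias order and eigenvector rates}

Let $\calK_\epsilon f=\int K_\epsilon(\cdot,y)f(y)\,dV(y)$ and $q_\epsilon=\calK_\epsilon1$. The population versions of $L$ are
\[
\calL^{un}_\epsilon=\epsilon^{-1}(q_\epsilon-\calK_\epsilon),\qquad \calL^{rw}_\epsilon=q_\epsilon^{-1}\calL^{un}_\epsilon .
\]
Each has an expansion $\calL_\epsilon\sim-\Delta+\epsilon B_1+\epsilon^2B_2+\cdots$ in differential operators (Lemma \ref{lem:expand}). Define the bias order
\[
m:=\min\{j\ge1:[\Delta,B_j]\ne0\}\in\{1,2,\dots,\infty\}.
\]
We write $m_{un}$ or $m_{rw}$ when the choice of $L$ matters, and set $\epsilon^\infty:=0$.

\begin{theorem}[Eigenvector rates]\label{thm:rate}
Let $d\ge3$, and let $L$ be $L_{un}$ or $L_{rw}$.

1) For infinitely many eigenvalues $\mu$ (for all $\mu>0$ if $m=\infty$), there is $c>0$ such that under (B0), w.h.p., $\Err_\mu\ge c(\epsilon^m+\sigma)$.

2) Under (B2), $\Err_\mu=O_P(\epsilon^m+\sigma)$ for every fixed eigenvalue $\mu$.
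\end{theorem}

For finite $m$, the two terms balance at $\epsilon=N^{-2/(4m+d-2)}$. So no bandwidth in (B0) beats $N^{-2m/(4m+d-2)}$ on the eigenspaces in 1). At the balancing bandwidth $n\epsilon^2=\epsilon^{3-2m}$, so for $m\ge2$ condition (B2) holds and the rate is attained. For $m=1$ this bandwidth is outside (B2), and we prove $N^{-2/(d+2)}$ only as a lower bound. For $m=\infty$, letting $\epsilon\to0$ slowly gives $\Err_\mu=O_P(\ell_NN^{-1/2})$ for any prescribed $\ell_N\to\infty$.

Let $P_x$ be the orthogonal projection onto $T_x\M$, and let $H(x)=\Delta x$ be the mean curvature vector.

\begin{theorem}[Rigidity and gap]\label{thm:rigid}
For either Laplacian and any $d\ge1$, we have $m=\infty$ if and only if
\begin{equation}\label{eq:chord}
|P_x(x-y)|=|P_y(x-y)|\quad\text{and}\quad (H(x)+H(y))\cdot(x-y)=0\qquad\text{for all }x,y\in\M .
\end{equation}
If \eqref{eq:chord} fails, then $m\le m_0$, where $m_0<\infty$ depends only on $d$ and $D$.
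\end{theorem}

The first identity says that every chord meets $\M$ at the same angle at its two ends. For $d\ge3$ and bandwidths in (B0), the two theorems show that all eigenspaces can converge at rate $N^{-1/2+o(1)}$ if and only if \eqref{eq:chord} holds.

\subsubsection{Constructions}

The eigenfunctions depend only on the metric, so one may ask for the best embedding of a given metric.

\begin{theorem}[Best isometric embedding]\label{thm:nash}
Let $(\M,g)$ be a closed connected $C^\infty$ Riemannian manifold with $d\ge3$.

1) There is a smooth isometric embedding into some $\R^D$ with $m_{un}\ge2$. If the scalar curvature is constant, one can also have $m_{rw}\ge2$.

2) Suppose that $g$ is not Einstein and that the geodesic flow has a dense orbit in the unit tangent bundle. Then every smooth isometric embedding has $m_{rw}\le m_{un}\le2$.
\end{theorem}

In 1), the bandwidth $\epsilon=N^{-2/(d+6)}$ gives $\Err_\mu=O_P(N^{-4/(d+6)})$. Dense orbits exist when the sectional curvature is negative \cite{An}. So by 2), the exponent $4/(d+6)$ is optimal for a non-empty open set of metrics on every closed hyperbolic manifold of dimension $d\ge3$.

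\begin{theorem}[Examples]\label{thm:ex}
1) If $d\ge2$ and $D=d+1$, then $m_{rw}=\infty$ when $\M$ is a round sphere, and $m_{rw}=1$ otherwise.

2) For all $d\ge1$ and $m\in\{1,2,\dots,\infty\}$, the flat torus $(\R/2\pi\mathbb Z)^d$ has an isometric embedding with $m_{un}=m_{rw}=m$.

3) There is a 3-dimensional orbit of an orthogonal action of $SO(3)$ on $\R^5$ with $m_{un}=m_{rw}=1$.

4) There is an 11-dimensional $\M\subset\R^{16}$ with $m_{un}=m_{rw}=\infty$ whose metric is not locally homogeneous.
\end{theorem}

\subsubsection{Road-map of analysis}

\begin{itemize}
\item[-] Step 0. Compute $B_1$ and the relevant symbol of $B_2$ by comparing $K_\epsilon$ with the heat kernel.
\item[-] Step 1. Show that $m=\infty$ forces \eqref{eq:chord} to infinite order at $x=y$, and then everywhere. No analyticity is assumed, so this needs a unique continuation argument.
\item[-] Step 2. Prove the LB by testing the eigenvector equation against the sampling noise and against a second eigenfunction.
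\item[-] Step 3. Prove the UB by showing that the resolvent of $L$ damps the point-wise noise by a factor $\epsilon$.
\item[-] Step 4. Cancel the non-commuting part of $B_1$ by prescribing the third fundamental form. The symbol of $B_2$ gives the obstruction to going further.
\end{itemize}

\subsection{More related works}

For compactly supported kernels, Calder and Garc\'ia Trillos \cite{CG} obtained the rate $N^{-1/(d+4)}$, and Garc\'ia Trillos, Li and Venkatraman \cite{GLV} improved it to $N^{-2/(d+4)}$, both up to logarithms. The latter rate is minimax for eigenpairs of weighted Laplacians in $H^1$ with an unknown $C^2$ density. That lower bound does not apply to the 2-norm or to uniform samples. Divol \cite{Di} removed the logarithms, with stochastic error $n^{-1/2}$, and predicted that the correct stochastic error in 2-norm is $\sigma$. Theorem \ref{thm:rate} confirms this order for the two Gaussian Laplacians under (B2).

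For the Gaussian kernel and uniform samples, Wahl \cite{Wa} compared the graph Laplacian with the empirical covariance of heat kernel features. We borrow this device in Lemma \ref{lem:resolvent}. Bae and Polonik \cite{BP} derived first-order stochastic expansions, and Li et al.\ \cite{LGLS} proved central limit theorems for eigenvalues. The bias bounds in these works are of first order in $\epsilon$ at best. Wormell and Reich \cite{WR} obtained second-order bias on flat tori using Sinkhorn normalization. Here we keep the standard normalizations and vary the manifold. The first-order expansion of $\calK_\epsilon$ is classical \cite{CL,HAL}.

On the geometric side, equal-angle conditions on chords have been used to characterize spheres \cite{Bo} and curves with constant Frenet curvatures \cite{CKK}. Commuting averages over geodesic spheres, an intrinsic analogue of our question, go back to Roberts and Ursell \cite{RU}. Section \ref{sec:nash} uses Nash's spirals \cite{Na1}, in the spirit of Gromov's isometric maps with prescribed curvature \cite[Section 3.1.5]{Gr}. The manifolds in Theorem \ref{thm:ex} 3) and 4) are classical objects of isoparametric geometry \cite{FKM,CR}, and our contribution is their bias order.

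\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Laplacian and heat kernel}

\begin{lemma}[\cite{CW}]\label{lem:CW}
Fix $k$. Under (B0), w.h.p., $\|\hat D-I\|\le C(\epsilon+\sqrt{\log N/n})$ and $\lambda_k\le\mu_k+1$. Under (B2), $\lambda_k\to\mu_k$ in probability.
\end{lemma}

The first statement follows from Lemma 3.5 and Propositions 3.1 and 3.6 of \cite{CW}. The second follows from Theorem 5.4 and Remark 5 there for $L_{un}$, and passes to $L_{rw}$ by the min-max formula because $\|\hat D-I\|\to0$.

Set $\hat M=I$ for $L_{un}$ and $\hat M=\hat D$ for $L_{rw}$, so that $\hat ML=L_{un}$. Then $L$ is self-adjoint and non-negative for $\langle\hat M\cdot,\cdot\rangle_N$. Under (B0), w.h.p., the associated norm is within a factor 2 of $\|\cdot\|_N$, and $\|L_{un}\|\le C/\epsilon$.

Let $g$, $\Ric$, $\Sc$ and $\II$ be the metric, the Ricci and scalar curvatures, and the second fundamental form. For an orthonormal tangent frame $(e_i)$, put
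\[
\III(\xi,\eta)=\sum_i\II(\xi,e_i)\cdot\II(\eta,e_i),\qquad Q(\xi)=|\II(\xi,\xi)|^2,\qquad \omega=\tfrac14(\tr\III-\Sc).
\]
View $Q$ as a symmetric 4-tensor. Its trace is $\frac13(\II\cdot H+2\,\III)$, so the Gauss equation gives
\begin{equation}\label{eq:gauss}
\II\cdot H=\Ric+\III,\qquad \tr Q=\tfrac13\Ric+\III .
\end{equation}
For $y=\exp_xv$ with $|v|$ small, $|x-y|^2=|v|^2-Q(v)/12+O(|v|^5)$. The heat kernel satisfies \cite{BGM}
\begin{equation}\label{eq:heat}
\calH_\epsilon(x,y)\sim G_\epsilon\sum_{l\ge0}\epsilon^lu_l(x,y),\qquad u_0=1+\tfrac1{12}\Ric(v,v)+O(|v|^3),\quad u_1=\tfrac16\Sc+O(|v|),
\end{equation}
where $G_\epsilon=(4\pi\epsilon)^{-d/2}e^{-|v|^2/4\epsilon}$ and the $u_l$ are smooth. The remainder after $l$ terms is uniformly $O(\epsilon^{l-d/2})$, and $\calH_\epsilon=O(\epsilon^j)$ for all $j$ away from the diagonal. Near the diagonal we have $0\le K_\epsilon-G_\epsilon\le CK_\epsilon|x-y|^4/\epsilon$ and $|\calH_\epsilon-G_\epsilon|\le CK_\epsilon(|x-y|^2+\epsilon)+C\epsilon$. Hence
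\begin{equation}\label{eq:KH}
|K_\epsilon-\calH_\epsilon|\le C\epsilon(1+K_{2\epsilon})\quad\text{on }\M\times\M .
\end{equation}
We also use Weyl's bound $1+\mu_k\ge ck^{2/d}$.

\subsection{Step 0: the bias expansion}

The \emph{$l$-symbol} of a differential operator of order at most $l$ is obtained by replacing $\partial$ with $\xi$ in the terms of order $l$. The leading symbol of a commutator is a Poisson bracket, which gives the standard fact:
\begin{quote}
(S) If an operator of order at most $l$ commutes with $\Delta$, then its $l$-symbol is constant along the geodesic flow.
\end{quote}

\begin{lemma}\label{lem:expand}
There are symmetric differential operators $A_j$, with $A_0=I$, such that $\calK_\epsilon f\sim\sum_j\epsilon^jA_jf$ in every $C^l$ norm, uniformly on bounded subsets of $C^\infty(\M)$. Consequently $\calL_\epsilon\sim\sum_j\epsilon^jB_j$, with $B^{un}_j=q_{j+1}-A_{j+1}$ and $q_j:=A_j1$. Moreover $B_0=-\Delta$ and
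\begin{equation}\label{eq:B1}
B_1^{un}f=-\tfrac12\Delta^2f-\dv\big((\III+\omega g)\nabla f\big),\qquad B_1^{rw}=B_1^{un}+\omega\Delta .
\end{equation}
The operator $-B_2^{un}-\frac16\Delta^3$ has order at most 4, with 4-symbol
\begin{equation}\label{eq:B2}
\tfrac13Q(\xi)+\III(\xi,\xi)|\xi|^2+\tfrac12\omega|\xi|^4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be a standard Gaussian vector in $\R^d$. By the Morse lemma with parameters, locally in $x$ there are coordinates $w$ for $y$ in which $|x-y|^2=|w|^2$. Up to an exponentially small term, $\calK_\epsilon f(x)=\E F(x,\sqrt{2\epsilon}z)$, where $F$ is $f$ times a smooth cut-off Jacobian. Taylor's formula in $w$ gives the expansion, together with its $x$-derivatives. The $A_j$ inherit symmetry from $\calK_\epsilon$.

To identify them, put $y=\exp_x(\sqrt{2\epsilon}z)$. By \eqref{eq:heat}, $(K_\epsilon-\calH_\epsilon)\,dV$ is the law of $z$ times an asymptotic series $\sum_{l\ge2}\epsilon^{l/2}W_l(z)$ of polynomials, with
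\[
W_2(z)=\tfrac1{12}Q(z)-\tfrac16\Ric(z,z)-\tfrac16\Sc .
\]
A derivative of $f$ of order $i$ comes with the factor $(2\epsilon)^{i/2}/i!$. Hence for $j\ge1$, the operator $R_j:=A_j-\Delta^j/j!$ has order at most $2j-2$, and only $W_2$ contributes to its $(2j-2)$-symbol. That symbol is the part of degree $2j-2$ in $\xi$ of
\[
\E\big[W_2(z)e^{\sqrt2\,\xi\cdot z}\big]=e^{|\xi|^2}\,\E W_2(z+\sqrt2\xi)=e^{|\xi|^2}\big(\omega+\III(\xi,\xi)+\tfrac13Q(\xi)\big).
\]
The last step uses \eqref{eq:gauss} and $\E Q(z+\eta)=Q(\eta)+6\tr Q(\eta,\eta)+3\tr\tr Q$.

Thus $R_1=q_1=\omega$. The operator $R_2$ is real and symmetric with 2-symbol $\III+\omega g$, so $R_2f=\dv((\III+\omega g)\nabla f)+q_2f$. The 4-symbol of $R_3$ is \eqref{eq:B2}. These give the claims for $L_{un}$, and $q_\epsilon^{-1}=1-\epsilon\omega+O(\epsilon^2)$ gives $B_1^{rw}$.
\end{proof}

\begin{lemma}\label{lem:compare}
$m_{rw}\le m_{un}$.
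\end{lemma}

\begin{proof}
We show by induction that $q_l$ is constant for $l<m_{rw}$, starting from $q_0=1$. Let $\psi\in E_\mu$ with $\mu>0$. The identity $\langle q_\epsilon,\calL^{rw}_\epsilon\psi\rangle=0$ gives $\sum_{i\le l}\langle q_i,B^{rw}_{l-i}\psi\rangle=0$. Each $B^{rw}_{l-i}\psi$ lies in $E_\mu$ and has mean zero, so the terms with $i<l$ vanish. Hence $\mu\langle q_l,\psi\rangle=0$ for all such $\psi$, and $q_l$ is constant. It follows that $B^{un}_l=\sum_{i\le l}q_iB^{rw}_{l-i}$ commutes with $\Delta$ for $l<m_{rw}$.
\end{proof}

For finite $m$, call an eigenvalue $\mu$ \emph{critical} if $B_mE_\mu\not\subset E_\mu$. Such $\mu$ is positive because $B_m1=0$. For $m=\infty$, call every $\mu>0$ critical.

There are infinitely many critical eigenvalues. Indeed, for finite $m$ the commutator $[\Delta,B_m]$ vanishes on every non-critical eigenspace, and eigenfunction expansions of smooth functions converge in $C^\infty$. If only finitely many $\mu$ were critical, the commutator would have finite rank. But a non-zero differential operator has infinite rank, as one sees from functions with disjoint supports.

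\section{Step 1: manifolds without eigenvector bias}\label{sec:rigid}

This section proves Theorem \ref{thm:rigid}. Define
\[
a(x,y)=|P_x(x-y)|^2-|P_y(x-y)|^2,\qquad b(x,y)=(H(x)+H(y))\cdot(x-y).
\]
For a smooth function $F$ of one variable,
\begin{equation}\label{eq:radial}
\begin{split}
\Delta_xF(|x-y|^2)&=4F''\,|P_x(x-y)|^2+2F'\,\big(d+H(x)\cdot(x-y)\big),\\
(\Delta_x-\Delta_y)F(|x-y|^2)&=4F''a+2F'b .
\end{split}
\end{equation}
Green's formula then gives
\begin{equation}\label{eq:comm}
4\epsilon^2[\Delta,\calK_\epsilon]f(x)=\int_\M K_\epsilon(x,y)\,(a-2\epsilon b)(x,y)\,f(y)\,dV(y).
\end{equation}
A function is \emph{flat} at a point if its Taylor series there is zero. We prove the theorem after two lemmas.

\begin{lemma}\label{lem:flat}
If $m_{un}=\infty$, then $a(x,\cdot)$ and $b(x,\cdot)$ are flat at $x$, for every $x\in\M$.
\end{lemma}

\begin{proof}
The hypothesis says $[\Delta,A_j]=[\Delta,q_j]$ for all $j$, and the right side is a first-order operator. So if $f(x)=0$ and $\nabla f(x)=0$, then \eqref{eq:comm} is $O(\epsilon^j)$ for all $j$.

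Let $a_i,b_i$ be the homogeneous Taylor terms in normal coordinates at $x$, with $b_i=0$ for $i<0$. Suppose that they do not all vanish, and let $i$ be minimal with $(a_i,b_{i-2})\ne(0,0)$. The polynomial $\pi=a_i-2b_{i-2}$ is non-zero, because its two terms have different degrees. Let $f$ agree near $x$ with a homogeneous polynomial $f_l$ of degree $l\ge2$. Then \eqref{eq:comm} equals
\[
\epsilon^{(i+l)/2}\big(\E[\pi(Z)f_l(Z)]+o(1)\big),\qquad Z\sim\mathcal N(0,2I_d).
\]
Hence $\E[\pi(Z)f_l(Z)]=0$. Summing over the homogeneous parts of $|Z|^2\pi(Z)$ gives $\E[|Z|^2\pi(Z)^2]=0$, a contradiction.
\end{proof}

\begin{lemma}[Unique continuation]\label{lem:uc}
If $a(x,\cdot)$ and $b(x,\cdot)$ are flat at $x$ for every $x\in\M$, then $a=b=0$ on $\M\times\M$.
\end{lemma}

\begin{proof}
Let $\calF$ be the span of all $a(x,\cdot)$ and $b(x,\cdot)$. Its members are polynomials of bounded degree in $(y,P_y,H(y))$, so $\dim\calF<\infty$. Let $\calF_z$ be the subspace of functions flat at $z$, and let $\Omega$ be the set where $\dim\calF_z$ is minimal.

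\vspace{3pt}
\noindent\underline{$\Omega$ is open and $\calF_z$ is locally constant on it.}
Fix $z_0\in\Omega$, and choose $l$ such that $\calF_{z_0}$ is the kernel of the $l$-jet at $z_0$. For $z$ near $z_0$, the kernel of the $l$-jet at $z$ has dimension at most $\dim\calF_{z_0}$ and contains $\calF_z$. By minimality it equals $\calF_z$, and $z\in\Omega$. So $\Omega$ is open and the $\calF_z$ form a smooth sub-bundle of $\Omega\times\calF$.

Let $z\mapsto f_z$ be a smooth section. Differentiating $(\partial^\alpha f_z)(z)=0$ in $z_i$ gives $(\partial^\alpha\partial_{z_i}f_z)(z)=-(\partial^\alpha\partial_if_z)(z)=0$ for all $\alpha$. Thus $\partial_{z_i}f_z\in\calF_z$, and the sub-bundle is locally constant.

Fix a connected component $U$ of $\Omega$. For $x,y\in U$ we have $a(x,\cdot),b(x,\cdot)\in\calF_x=\calF_y$. So $a=b=0$ on $U\times U$.

\vspace{3pt}
\noindent\underline{On $U$, $H$ and $P$ are restrictions of polynomials on $\R^D$.}
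Let $\mathcal V$ be the space of functions on $U$ spanned by $1$, $|x-\cdot|^2$ and $|x-\cdot|^4$ for $x\in U$. By \eqref{eq:radial} and $a=b=0$, the Laplacian of each member of $\mathcal V$ is the restriction of a polynomial.

Let $\eta$ be a finitely supported signed measure on $U$ annihilating $\mathcal V$. It has mass zero, so
\[
0=\iint|x-y|^2d\eta\,d\eta=-2\Big|\int y\,d\eta\Big|^2 .
\]
With $C_\eta=\int yy^Td\eta$, we then get $0=\iint|x-y|^4d\eta\,d\eta=2(\tr C_\eta)^2+4\tr(C_\eta^2)$. So $\eta$ annihilates all polynomials of degree at most 2. By finite-dimensional duality, their restrictions lie in $\mathcal V$. The claim follows from
\[
H_i=\Delta y_i,\qquad 2(P_y)_{ij}=\Delta(y_iy_j)-y_iH_j-y_jH_i .
\]
In particular, each $f\in\calF$ agrees on $U$ with a polynomial. The fields $X_i=\nabla y_i$, which span every tangent space, agree on $U$ with polynomial vector fields $\tilde X_i$ on $\R^D$.

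\vspace{3pt}
\noindent\underline{$U=\M$.}
Otherwise there is a smooth path $\gamma:[0,1]\to\M$ with $\gamma([0,1))\subset U$ and $z=\gamma(1)\notin U$. Since $U$ is a component of $\Omega$, we have $z\notin\Omega$. Let $f\in\calF_z$ agree on $U$ with the polynomial $\pi$.

The polynomials $\tilde X_{i_1}\cdots\tilde X_{i_l}\pi$, $l\ge0$, agree on $U$ with $X_{i_1}\cdots X_{i_l}f$. By continuity they vanish at $z$. The ideal they generate is stable under the $\tilde X_i$. By Hilbert's basis theorem it has finitely many generators $\pi_1,\dots,\pi_s$.

Since $\dot\gamma=\sum_i\dot\gamma_i\tilde X_i(\gamma)$, the vector $(\pi_j(\gamma(t)))_{j\le s}$ solves a homogeneous linear ODE with continuous coefficients on $[0,1]$. It vanishes at $t=1$, hence at $t=0$. So all $X_{i_1}\cdots X_{i_l}f$ vanish at $\gamma(0)$, which means that $f$ is flat there. Thus $\calF_z\subset\calF_{\gamma(0)}$ and $z\in\Omega$, a contradiction.
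\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
If $m=\infty$ for either Laplacian, then Lemmas \ref{lem:compare}, \ref{lem:flat} and \ref{lem:uc} give \eqref{eq:chord}. Conversely, \eqref{eq:chord} and \eqref{eq:comm} give $[\Delta,\calK_\epsilon]=0$. Then $\Delta q_\epsilon=0$, so $q_\epsilon$ is constant. Both operators $\calL_\epsilon$ therefore commute with $\Delta$ for every $\epsilon>0$, and $m=\infty$.

For the last claim, write $\M$ locally, after a rigid motion, as a graph $s\mapsto(s,F(s))$ with $F$ valued in $\R^{D-d}$. Then $g=I+(\partial F)^T\partial F$. Expand $\calK_\epsilon f(s)$ about the Gaussian with covariance $2\epsilon g(s)^{-1}$, whose normalization absorbs $\sqrt{\det g(s)}$. This shows that the coefficients of $A_j$ are universal polynomials in the derivatives of $F$, divided by powers of $\det g$. The same then holds for $[\Delta,B_j]$. Let $\mathcal Z$ be the set of numerators of the coefficients of all these commutators.

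We use the Ritt--Raudenbush basis theorem \cite[Chapter III]{Ko}. It says that every set of real differential polynomials, in finitely many unknowns and with finitely many commuting derivations, has a finite subset such that each member of the set has a power in the differential ideal generated by that subset. For $\mathcal Z$, such a subset involves only $j\le m_0$ for some $m_0=m_0(d,D)$. If $m>m_0$, every local graph function of $\M$ annihilates the subset, hence all of $\mathcal Z$. So $m=\infty$.
\end{proof}

We record a consequence. Let $\Lambda_\epsilon:E_\mu\to E_\mu$ be $\calL_\epsilon$ followed by the orthogonal projection onto $E_\mu$. Then
\begin{equation}\label{eq:quasi}
\|\calL_\epsilon\psi-\Lambda_\epsilon\psi\|_\infty\le C\epsilon^m\|\psi\|\quad(\psi\in E_\mu),\qquad \|\Lambda_\epsilon-\mu\|\le C\epsilon .
\end{equation}
For finite $m$, this holds because $B_j$ preserves $E_\mu$ for $j<m$. For $m=\infty$, we have just shown that $\calL_\epsilon$ itself preserves $E_\mu$.

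\section{Step 2: eigenvector lower bound}\label{sec:LB}

The following proposition gives Theorem \ref{thm:rate} 1).

\begin{proposition}[Eigenvector LB]\label{prop:LB}
Let $d\ge3$ and let $\mu$ be critical. There is $c>0$ such that under (B0), w.h.p., $\Err_\mu\ge c(\epsilon^m+\sigma)$.
\end{proposition}

We first describe the sampling noise. Put $\mathsf k=K_\epsilon/p$. Let $\kappa\equiv1$ for $L_{un}$ and $\kappa=\mathsf k$ for $L_{rw}$, so that $\hat M_{ii}=N^{-1}\sum_j\kappa(x_i,x_j)$. Let $w_\epsilon=\int\kappa(\cdot,y)\,d\nu(y)$, which is $1$ or $q_\epsilon$. For smooth $f$, define
\[
h(x,y)=\mathsf k(x,y)\frac{f(x)-f(y)}\epsilon-\kappa(x,y)\calL_\epsilon f(x),\qquad r[f]_i=\frac1N\sum_{j\ne i}h(x_i,x_j).
\]
Then $\int h(x,y)\,d\nu(y)=0$ and $|h(x,x)|\le C\epsilon^{-d/2}$. Hence, entrywise,
\begin{equation}\label{eq:res}
L_{un}\rho f=\hat M\rho\calL_\epsilon f+r[f]+O(1/n).
\end{equation}

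\begin{lemma}\label{lem:noise}
Assume (B0). Let $f=f_\epsilon$ be deterministic and converge to $f_0$ in $C^\infty(\M)$.

1) $n\epsilon\|r[f]\|_N^2\to c_0\|\nabla f_0\|^2$ in mean square, where $c_0>0$ depends only on $\M$.

2) For all smooth $\varphi$, with $C$ independent of $\varphi$,
\[
\E\langle r[f],\rho\varphi\rangle_N^2\le\frac CN\Big(\|\nabla\varphi\|^2+\Big(1+\frac1{n\epsilon}\Big)\|\varphi\|^2\Big).
\]

3) For deterministic uniformly bounded $F=F_\epsilon$, $\langle\hat M\rho F,\mathbf1\rangle_N=\langle w_\epsilon,F\rangle+O(1/n)+O_P(N^{-1/2})$.
\end{lemma}

The proof is a moment computation and is given in Appendix \ref{app:noise}.

\begin{proof}[Proof of Proposition \ref{prop:LB}]
Fix a unit $\psi\in E_\mu$. If $m<\infty$, choose it together with an eigenfunction $\varphi\perp E_\mu$ such that $\beta:=\langle B_m\psi,\varphi\rangle\ne0$.

We work on the event of Lemma \ref{lem:CW}, intersected with the event that $\frac12\|\zeta\|\le\|\rho\zeta\|_N\le2\|\zeta\|$ for all $\zeta\in E_\mu$. Both hold w.h.p. Since $\epsilon^m+\sigma\to0$, we may assume $\Err_\mu\le1/4$.

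Let $\Theta:E_\mu\to\hat E_\mu$ be $\rho$ followed by the orthogonal projection. Then $\|\Theta\zeta\|_N\ge\|\zeta\|/4$, so $\Theta$ is a bijection. The matrix $L$ preserves $\hat E_\mu$ and has norm at most $C$ there. Hence $L\Theta\psi=\Theta\psi'$ for a random $\psi'\in E_\mu$ with $\|\psi'\|\le C$. The vectors $e=\rho\psi-\Theta\psi$ and $e'=\rho\psi'-\Theta\psi'$ have norm at most $C\Err_\mu$, and $L\rho\psi=\rho\psi'-e'+Le$. With $r=r[\psi]$, \eqref{eq:res} gives
\begin{equation}\label{eq:key}
r+\hat M\rho(\calL_\epsilon\psi-\psi')=L_{un}e-\hat Me'+O(1/n).
\end{equation}

\noindent\underline{Variance.}
By Lemma \ref{lem:noise} 1), $n\epsilon\|r\|_N^2\to c_0\mu>0$. By part 2), for $k\in I_\mu$,
\[
\langle r,\rho\psi_k\rangle_N^2/\|r\|_N^2=O_P(\epsilon^{d/2+1}+N^{-1}).
\]
Also $\|\hat M-I\|=o_P(1)$. So the cosine of the angle between $r$ and the subspace $\hat M\rho E_\mu$ is $o_P(1)$. W.h.p., therefore, $\|r+\hat M\rho\zeta\|_N\ge\|r\|_N/2$ for all $\zeta\in E_\mu$. Take $\zeta=\Lambda_\epsilon\psi-\psi'$. By \eqref{eq:quasi} and \eqref{eq:key},
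\[
c(n\epsilon)^{-1/2}\le C\Err_\mu/\epsilon+C\epsilon^m+C/n .
\]
Multiply by $\epsilon$ and use $\epsilon/n=\sigma^2=o(\sigma)$. This gives, w.h.p.,
\begin{equation}\label{eq:varLB}
\Err_\mu\ge c\sigma-C\epsilon^{m+1}.
\end{equation}
Let $A\ge1$ be a constant to be fixed below. For those $N$ with $\epsilon^m\le A\sigma$, \eqref{eq:varLB} proves the claim. This covers $m=\infty$.

\vspace{3pt}
\noindent\underline{Bias.}
Consider the remaining $N$, for which $\epsilon^m>A\sigma$. Then
\[
1/n=\sigma^2/\epsilon\le A^{-2}\epsilon^m,\qquad n\epsilon\ge1 .
\]
Since $d\ge3$, we also have $N^{-1/2}=o(\sigma)$, so $N^{-1/2}=o(\epsilon^m)$.

Put $\varphi_\epsilon=\varphi/w_\epsilon$, which tends to $\varphi$ in $C^\infty$. Take the inner product of \eqref{eq:key} with $\rho\varphi_\epsilon$. Apply Lemma \ref{lem:noise} 2), and apply part 3) to $\varphi_\epsilon\calL_\epsilon\psi$ and to $\varphi_\epsilon\psi_k$ for $k\in I_\mu$. The left side becomes
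\[
\langle\calL_\epsilon\psi-\psi',\varphi\rangle+O(1/n)+O_P(N^{-1/2})=\big(\beta+O(A^{-2})+o_P(1)\big)\epsilon^m .
\]
By \eqref{eq:res} and Lemma \ref{lem:noise} 1), w.h.p.\ $\|L_{un}\rho\varphi_\epsilon\|_N\le C$. Since $L_{un}$ is symmetric, the right side is at most $C\Err_\mu+CA^{-2}\epsilon^m$ in absolute value. The constants do not depend on $A$. For $A$ large, we get $\Err_\mu\ge c\epsilon^m\ge\frac c2(\epsilon^m+\sigma)$ w.h.p.
\end{proof}

\section{Step 3: eigenvector upper bound}\label{sec:UB}

The following proposition is Theorem \ref{thm:rate} 2).

\begin{proposition}[Eigenvector UB]\label{prop:UB}
Let $d\ge3$ and fix an eigenvalue $\mu$. Under (B2), $\Err_\mu=O_P(\epsilon^m+\sigma)$.
\end{proposition}

The argument of \cite{CW} bounds the error by the norm of the residual, whose random part has size $\sigma/\epsilon$. The next lemma gains a factor $\epsilon$, at the cost of a weak norm of the residual. That norm is a Sobolev norm of order $-2$ of the heat interpolation in \cite[Section 4]{CW}.

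\begin{lemma}\label{lem:resolvent}
Under (B2), w.h.p., for all $u\in\R^N$,
\[
\|(L+2)^{-1}u\|_N^2\le C\epsilon^2\|u\|_N^2+C\sum_{k\ge1}\frac{e^{-\epsilon\mu_k/2}}{(1+\mu_k)^2}\langle u,\rho\psi_k\rangle_N^2 .
\]
\end{lemma}

\begin{proof}
Let $J=\#\{k:\mu_k\le\epsilon^{-2}\}\le C\epsilon^{-d}$. Let $\Phi:\R^J\to(\R^N,\langle\cdot,\cdot\rangle_N)$ send the $k$-th basis vector to $e^{-\epsilon\mu_k/2}\rho\psi_k$.

We have $\calH_\epsilon(x,y)/p=\sum_ke^{-\epsilon\mu_k}\psi_k(x)\psi_k(y)$. The terms with $k>J$ contribute at most $e^{-1/(2\epsilon)}\sup_x\calH_{\epsilon/2}(x,x)/p=O(\epsilon)$. By \eqref{eq:KH}, the entries of the symmetric matrix $\hat K-\Phi\Phi^*$ are bounded by $C\epsilon(1+K_{2\epsilon}(x_i,x_j))/N$. By Lemma \ref{lem:CW} at bandwidth $2\epsilon$, its absolute row sums are $O(\epsilon)$ w.h.p., and hence so is its norm. Under (B2), also $\|\hat D-I\|\le C\epsilon$ w.h.p. So for both Laplacians, with $\theta=1+2\epsilon$,
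\[
L+2=\epsilon^{-1}(\theta-\Phi\Phi^*)+V,\qquad\|V\|\le C .
\]
It follows that
\begin{equation}\label{eq:resolvent}
(L+2)^{-1}=\big(I-(L+2)^{-1}V\big)\,\frac\epsilon\theta\,\big(I+\Phi(\theta-\Phi^*\Phi)^{-1}\Phi^*\big),
\end{equation}
provided $\theta-\Phi^*\Phi$ is invertible. The first factor has norm at most $C$.

The matrix $\Phi^*\Phi$ is the average of $N$ i.i.d.\ positive semi-definite matrices of rank one and norm at most $C\epsilon^{-d/2}$. Their mean is $\Sigma=\mathrm{diag}(e^{-\epsilon\mu_k})\le I$, so their second moment also has norm at most $C\epsilon^{-d/2}$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tr} gives
\[
\Pr\big[\|\Phi^*\Phi-\Sigma\|>\epsilon\big]\le2Je^{-cn\epsilon^2}\to0 .
\]
Outside this event, $\|\Phi\|^2\le1+\epsilon$ and $\|(\theta-\Phi^*\Phi)^{-1}\|\le1/\epsilon$. Moreover
\[
(\theta-\Phi^*\Phi)^{-1}=\big[I+(\theta-\Phi^*\Phi)^{-1}(\Phi^*\Phi-\Sigma)\big](\theta-\Sigma)^{-1},
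\]
where the bracket has norm at most 2. So \eqref{eq:resolvent} gives
\[
\|(L+2)^{-1}u\|_N^2\le C\epsilon^2\|u\|_N^2+C\sum_{k\le J}\frac{\epsilon^2e^{-\epsilon\mu_k}}{(\theta-e^{-\epsilon\mu_k})^2}\langle u,\rho\psi_k\rangle_N^2 .
\]
Finally, use $\theta-e^{-\epsilon\mu_k}\ge\epsilon(1+\mu_k)/(1+\epsilon\mu_k)$ and $(1+t)^2e^{-t}\le Ce^{-t/2}$ for $t\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:UB}]
Let $\psi$ be one of the $\psi_k$, $k\in I_\mu$. For large $N$ we have $n\epsilon\ge1$, so $1/n\le\sigma$. By Lemma \ref{lem:noise} 1), $\epsilon\|r[\psi]\|_N=O_P(\sigma)$. By part 2) and Weyl's bound, the sum in Lemma \ref{lem:resolvent} with $u=r[\psi]$ has expectation at most
\begin{equation}\label{eq:weyl}
\frac CN\sum_k\frac{e^{-\epsilon\mu_k/2}}{1+\mu_k}\le\frac CN\Big(1+\int_1^\infty e^{-c\epsilon t}\,t^{d/2-2}\,dt\Big)\le\frac{C\epsilon^{1-d/2}}N=C\sigma^2 .
\end{equation}
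Thus $\|(L+2)^{-1}r[\psi]\|_N=O_P(\sigma)$. Next, \eqref{eq:res}, \eqref{eq:quasi} and $\|\hat M^{-1}-I\|=O_P(\epsilon)$ give
\[
(L-\mu)\rho\psi=\rho(\Lambda_\epsilon-\mu)\psi+r[\psi]+O_P(\epsilon^m+\sigma)\quad\text{in }\|\cdot\|_N .
\]

Let $\hat\Pi$ be the spectral projection of $L$ onto the $v_k$ with $k\notin I_\mu$, and put $Y=\hat\Pi\rho:E_\mu\to\R^N$. Since $\rho\psi-Y\psi\in\hat E_\mu$, we have $\Err_\mu\le\|Y\|$. By Lemma \ref{lem:CW} and the ordering of the eigenvalues, w.h.p.\ $|\lambda_k-\mu|\ge c(\lambda_k+2)$ for all $k\notin I_\mu$. So on the range of $\hat\Pi$, both $(L-\mu)^{-1}$ and $(L-\mu)^{-1}(L+2)$ have norm at most $C$. Applying $(L-\mu)^{-1}\hat\Pi$ to the last display gives
\[
\|Y\|\le C\epsilon\|Y\|+O_P(\epsilon^m+\sigma).
\]
The first term on the right can be absorbed into the left side.
\end{proof}

\begin{remark}[The experiments of Cheng and Wu]\label{rk:swap}
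The assumption $d\ge3$ entered only in the last inequality of \eqref{eq:weyl}. So Proposition \ref{prop:UB} holds with $\sigma$ replaced by $N^{-1/2}$ if $d=1$, and by $(\log(1/\epsilon)/N)^{1/2}$ if $d=2$.

The functions $a$ and $b$ are antisymmetric, and invariant under rigid motions and reflections preserving $\M$. Hence \eqref{eq:chord} holds whenever any two points can be exchanged by such a map. This is so for round spheres and for the curve in $\R^4$ used in \cite{CW}. On those two test manifolds the eigenvectors therefore have no bias, and the bounds above agree with the observed slope $-1/2$.
\end{remark}

\section{Step 4: the best isometric embedding}\label{sec:nash}

In this section, all derivatives are taken with respect to a fixed metric $g$. For a smooth map $u$ from $\M$ to a Euclidean space, define two symmetric 2-tensors
\[
G(u)=\nabla u\cdot\nabla u,\qquad T(u)=\nabla^2u\cdot\Delta u,\qquad \calP(u)=(G(u),T(u)).
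\]
The map $\calP$ is additive under direct sums. If $u$ is isometric, then $T(u)=\II\cdot H=\Ric+\III$.

\begin{proposition}[Prescribing $\III$]\label{prop:prescribe}
For every closed $(\M,g)$ there is a smooth symmetric 2-tensor $T_0$ with the following property. For every smooth symmetric $T$ with $T-T_0$ positive definite, there is a smooth embedding $u$ with $\calP(u)=(g,T)$.
\end{proposition}

We use two published results. The first is Nash's theorem that every closed $C^\infty$ Riemannian manifold has a $C^\infty$ isometric embedding in a Euclidean space \cite{Na2}. The second is the Nash--Moser theorem in the form \cite[Part III, Theorem 1.1.3]{Ha}: a smooth tame map between tame Fr\'echet spaces is locally surjective if its derivative has a smooth tame family of right inverses on an open set. Nonlinear differential operators between spaces of smooth sections over a closed manifold are smooth tame maps.

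Call $u$ \emph{4-free} if its partial derivatives of orders 1 to 4 are linearly independent at every point. This is an open condition.

\begin{lemma}\label{lem:open}
If $u_0:\M\to\R^{D_0}$ is 4-free, then $\calP(C^\infty(\M,\R^{D_0}))$ contains a $C^\infty$ neighborhood of $\calP(u_0)$.
\end{lemma}

\begin{proof}
Let $u$ be 4-free. For a variation $\dot u$, put $t_l=\dot u\cdot\mathrm{Sym}\nabla^lu$ for $1\le l\le4$. These symmetric tensors can be prescribed freely by solving a linear system at each point. Its solution $\dot u$ of least norm is linear in $(t_l)$ and smooth in the 4-jet of $u$.

Take $t_1=t_3=0$. By the Ricci identities, $\dot u\cdot\nabla^3u=0$, and $\dot u\cdot\nabla^4u$ equals $t_4$ plus contractions of the curvature with $t_2$. In $D\calP(u)\dot u$, move all derivatives off $\dot u$ by the Leibniz rule. For example,
\[
\nabla^2u\cdot\Delta\dot u=\Delta(\nabla^2u\cdot\dot u)-2\nabla^k(\nabla_k\nabla^2u\cdot\dot u)+\Delta\nabla^2u\cdot\dot u .
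\]
The result is
\[
D\calP(u)\dot u=(-2t_2,\ 2\tr t_4+\mathcal Dt_2),
\]
where the linear differential operator $\mathcal D$ depends only on $g$.

The trace from symmetric 4-tensors to symmetric 2-tensors is onto, since it is a multiple of the Euclidean Laplacian on quartic forms. Fix a smooth right inverse of it. To solve $D\calP(u)\dot u=(h_1,h_2)$, set $t_2=-h_1/2$, then determine $t_4$, and then $\dot u$. This right inverse is a differential operator in $(u,h_1,h_2)$, so the Nash--Moser theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prescribe}]
Compose any embedding with the map listing all monomials of degree at most 4. The result $u_0$ is 4-free, because such polynomials realize every 4-jet on $\M$. Rescale it so that $g-G(u_0)$ is positive definite. By Nash's theorem there is an embedding $u_1$ with $G(u_1)=g-G(u_0)$. Put $T_0=T(u_0)+T(u_1)$.

Near any point, the positive definite tensor $T-T_0$ is a combination, with smooth positive coefficients, of squares of differentials of linear functions of the coordinates. A partition of unity consisting of squares then gives a finite sum
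\[
T-T_0=\sum_l\chi_l^2\,|d\phi_l|^2\,d\phi_l\otimes d\phi_l,\qquad \chi_l,\phi_l\in C^\infty(\M).
\]
For $\tau>0$, let $u_2=\bigoplus_l\tau^{-2}\chi_le^{i\tau\phi_l}$, with $\mathbb C=\R^2$. The phases cancel in the inner products. So $\calP(u_2)$ is a polynomial in $1/\tau$ with smooth coefficients and constant term $(0,T-T_0)$. Hence
\[
(g,T)-\calP(u_1)-\calP(u_2)\to\calP(u_0)\quad\text{in }C^\infty\text{ as }\tau\to\infty .
\]
By Lemma \ref{lem:open}, for large $\tau$ the left side equals $\calP(u_0')$ for some $u_0'$. The map $u=u_0'\oplus u_1\oplus u_2$ has $\calP(u)=(g,T)$. It is an embedding because $u_1$ is.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
1) For a large constant $\alpha$, Proposition \ref{prop:prescribe} gives an isometric embedding with
\[
\III=\frac{4\alpha+\Sc}{d+4}\,g .
\]
Then $\omega=(d\alpha-\Sc)/(d+4)$, so $\III+\omega g=\alpha g$. By \eqref{eq:B1}, $B_1^{un}=-\frac12\Delta^2-\alpha\Delta$ commutes with $\Delta$. If $\Sc$ is constant, so is $\omega$, and $B_1^{rw}$ commutes with $\Delta$ too.

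2) Suppose $m_{un}\ge3$. Apply (S) to $B_1^{un}+\frac12\Delta^2$ and to $B_2^{un}+\frac16\Delta^3$. Since there is a dense orbit, the two functions
\[
\III(\xi,\xi)+\omega,\qquad \tfrac13Q(\xi)+\III(\xi,\xi)+\tfrac12\omega
\]
are constant on the unit tangent bundle. So at each point, $\III$ is a multiple of $g$ and $Q(\xi)$ is a multiple of $|\xi|^4$. By \eqref{eq:gauss}, $\Ric=3(\tr Q-\III)$ is a multiple of $g$ at each point. As $d\ge3$, Schur's lemma shows that $g$ is Einstein, a contradiction. Lemma \ref{lem:compare} gives the bound on $m_{rw}$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Hypersurfaces}

\begin{proof}[Proof of Theorem \ref{thm:ex} 1)]
Round spheres are covered by Remark \ref{rk:swap}. Suppose $m_{rw}\ge2$. Let $\mathcal S$ be the shape operator, with eigenvalues $\kappa_i$. By \eqref{eq:B1} and (S), $\III(\xi,\xi)=|\mathcal S\xi|^2$ is constant along geodesics, so $(\nabla_\xi\mathcal S)\xi\cdot\mathcal S\xi=0$ for all $\xi$. By the Codazzi equation, the components $s_{ijk}$ of $\nabla\mathcal S$ are totally symmetric. In a principal frame at any point we therefore get
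\begin{equation}\label{eq:codazzi}
(\kappa_i+\kappa_j+\kappa_k)\,s_{ijk}=0\quad\text{for all }i,j,k .
\end{equation}

The open set where $\mathcal S$ is definite is non-empty, since it contains any point farthest from the origin. On this set \eqref{eq:codazzi} gives $\nabla\mathcal S=0$, so the $\kappa_i$ are constant on each component. Each component is then closed, hence equal to $\M$. The eigenspaces of $\mathcal S$ are parallel, so $\kappa_i\ne\kappa_j$ would force the sectional curvature $\kappa_i\kappa_j$ to vanish. Thus $\M$ is totally umbilic, and it is a round sphere.
\end{proof}

\subsection{Every order on a flat torus}

\begin{proof}[Proof of Theorem \ref{thm:ex} 2)]
For $m=\infty$, use a product of unit circles. Let $m<\infty$, and let $e(s)$ be the vector with entries $\cos ks$ for $0\le k\le m+2$ and $\sin ks$ for $1\le k\le m+2$. The symmetric trigonometric polynomial
\[
\beta(s,t)=(2-2\cos(s-t))^{m+1}(\cos s+\cos t)
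\]
equals $e(s)^T\mathsf Be(t)$ for a symmetric matrix $\mathsf B$. For small $\eta\ge0$, put $\gamma_\eta=\alpha(I-\eta\mathsf B)^{1/2}e$, where $\alpha=1/|e'|$ is a constant. This is an embedded closed curve. Since $\beta(s,s)=0$,
\[
|\gamma_\eta(s)-\gamma_\eta(t)|^2=|\gamma_0(s)-\gamma_0(t)|^2+2\alpha^2\eta\,\beta(s,t).
\]
As $\beta=O(|s-t|^4)$, the curve has unit speed. Its product with $d-1$ unit circles is an isometric embedding of the flat torus.

Mark the case $\eta=0$ with a superscript $0$. In that case all operators are translation invariant and commute with $\Delta$. Now fix $\eta>0$, and put $y=x+\sqrt{2\epsilon}z$ in flat coordinates, with $s$ the first coordinate of $x$. The ratio $K_\epsilon/K^0_\epsilon=e^{-\alpha^2\eta\beta/2\epsilon}$ has the expansion
\[
1-c_1\epsilon^mz_1^{2m+2}\cos s+(\text{terms of order }\epsilon^{m+1/2}\text{ and higher}),\qquad c_1>0 .
\]
Count powers of $\epsilon$ as in Lemma \ref{lem:expand}. We find that $A_j=A_j^0$ for $j<m$, and that $A_m-A_m^0$ is a multiplication operator. Also, $A_{m+1}-A^0_{m+1}$ has order at most 2, with 2-symbol
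\[
-c_1\cos s\ \E\big[z_1^{2m+2}(\xi\cdot z)^2\big].
\]
So for $j<m$, neither $q_j$ nor $B_j^{un}=q_{j+1}-A_{j+1}$ depends on $\eta$, and hence neither does $B_j^{rw}$. This gives $m_{rw}\ge m$. The symbol above is not constant along a geodesic in the $s$ direction, so (S) gives $m_{un}\le m$. Lemma \ref{lem:compare} finishes the proof.
\end{proof}

\subsection{Homogeneity is neither sufficient nor necessary}

\begin{proof}[Proof of Theorem \ref{thm:ex} 3)]
Let $SO(3)$ act by conjugation on the space $\R^5$ of traceless symmetric matrices. The principal orbits in $S^4$ are Cartan's isoparametric hypersurfaces. They have constant principal curvatures $\kappa_j=\cot(\vartheta+j\pi/3)$, $j=1,2,3$, where $0<\vartheta<\pi/3$ \cite{CR}. Take $\vartheta\ne\pi/6$, so that $\kappa_1+\kappa_2+\kappa_3=3\cot3\vartheta\ne0$.

Let $\mathcal S$ be the shape operator in $S^4$. Then $\III(\xi,\xi)=|\xi|^2+|\mathcal S\xi|^2$, and $\omega$ is constant. If $m_{un}\ge2$, we obtain \eqref{eq:codazzi} as before, so $s_{123}=0$. Also $s_{iij}=\partial_j\kappa_i=0$. Thus $\mathcal S$ is parallel, and the sectional curvatures $1+\kappa_i\kappa_j$ vanish for all $i\ne j$. This forces $\kappa_2=\kappa_3$, a contradiction. So $m_{un}=1$, and $m_{rw}=1$ by Lemma \ref{lem:compare}.
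\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex} 4)]
Write $\R^{16}=\mathbb H^2\times\mathbb H^2$, and let $e_0,\dots,e_3$ be the quaternion units $1,i,j,k$. The maps $\Gamma_l(u,v)=(e_lv,\bar e_lu)$ are symmetric, traceless, anticommuting involutions, and $\Gamma_0\Gamma_1\Gamma_2\Gamma_3(u,v)=(-u,v)$. Following \cite{FKM}, put
\[
\M=\{x:\ |x|=1,\ x\cdot\Gamma_lx=0\ \text{for }l=0,\dots,3\}.
\]
The five vectors $x,\Gamma_lx$ are orthonormal on $\M$. So $\M$ is a smooth manifold of dimension 11, and these vectors form a normal frame. Its points are $(u\cos t,v\sin t)$ with $(u,v)$ a quaternionic orthonormal basis of $\mathbb H^2$. In particular $\M$ is connected, because $Sp(2)$ is.

For $x,y\in\M$, the expression
\[
|P_x(x-y)|^2=1-(x\cdot y)^2-\sum_l(\Gamma_lx\cdot y)^2
\]
is symmetric in $x$ and $y$. Next,
\[
\II(\xi,\eta)=-(\xi\cdot\eta)x-\sum_l(\Gamma_l\xi\cdot\eta)\Gamma_lx .
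\]
Since $\Gamma_k\Gamma_l\Gamma_k=\pm\Gamma_l$, the trace of $\Gamma_l$ over the normal space is zero, and so is its trace over the tangent space. Hence $H=-11x$. Both identities in \eqref{eq:chord} hold, so $m=\infty$.

The six unit vectors $w_{kl}=\Gamma_k\Gamma_lx$, $k<l$, are tangent, because products of two or three distinct $\Gamma$'s are skew-symmetric. From the formula for $\II$ and \eqref{eq:gauss},
\[
\III=5g-2\sum_{k<l}w_{kl}\otimes w_{kl},\qquad \Ric=6g+2\sum_{k<l}w_{kl}\otimes w_{kl}.
\]
Two different vectors $w_{kl}$ are orthogonal if they share an index, and otherwise have inner product $\pm x\cdot\Gamma_0\Gamma_1\Gamma_2\Gamma_3x=\pm\cos2t$. So $|\Ric-6g|^2=24(1+\cos^22t)$. This is not constant, and the metric is not locally homogeneous.
\end{proof}

\section{Discussion}

Our results concern uniform samples, fixed eigenspaces and vanishing bandwidths. Three limitations remain within that setting. First, for $m=1$ the upper bound does not reach the balancing bandwidth. Second, the bias lower bound holds on infinitely many eigenspaces, which need not include the first non-trivial one. Third, the bound $m_0(d,D)$ is not effective, and we have not controlled the ambient dimension or the extrinsic curvature in Theorem \ref{thm:nash}.

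It would be interesting to classify the solutions of \eqref{eq:chord}, and to decide which Einstein metrics have an embedding with $m\ge3$. Another direction is the density-corrected Laplacian of \cite[Section 6]{CW}, where the sampling density also enters the operators $B_j$.

\appendix
\section{Proofs in Section \ref{sec:LB}}\label{app:noise}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Since $|f(x)-f(y)|\le C|x-y|$ and $\|\calL_\epsilon f\|_\infty\le C$, we have $|h|\le C(1+\epsilon^{-1/2}K_{2\epsilon})$. Rescaling normal coordinates by $\sqrt\epsilon$ gives, uniformly in $x$,
\[
\epsilon^{d/2+1}\int h(x,y)^2d\nu(y)\to s(x):=c_0|\nabla f_0(x)|^2,\qquad c_0=\frac1{p(4\pi)^d}\int_{\R^d}z_1^2e^{-|z|^2/2}dz .
\]

Part 1): Put $\alpha=\sqrt{n\epsilon}\,h/N$. Then $|\alpha|\le Cn^{-1/2}$ and $N\int\alpha(x,y)^2d\nu(y)\to s(x)$. For fixed $x\ne x'$,
\[
N\int|\alpha(x,y)\alpha(x',y)|\,d\nu(y)=O(\epsilon^{(d+1)/2}),\qquad N\int\alpha(x,y)^2\alpha(x',y)^2d\nu(y)=O(1/n).
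\]
For $i=1,2$, the sum $Z_i=\sum_{j\ge3}\alpha(x_i,x_j)$ differs from $\sqrt{n\epsilon}\,r[f]_i$ by $O(n^{-1/2})$. Given $x_1,x_2$, its terms are independent and centered, and its fourth moment is uniformly bounded. Write $\E'$ for this conditional expectation, and $\alpha_i=\alpha(x_i,x_3)$. Then, almost surely,
\[
\E'Z_1^2Z_2^2=(N-2)\E'\alpha_1^2\alpha_2^2+(N-2)(N-3)\big(\E'\alpha_1^2\,\E'\alpha_2^2+2(\E'\alpha_1\alpha_2)^2\big)\to s(x_1)s(x_2).
\]
By dominated convergence, $\E Z_1^2\to\int s\,d\nu$ and $\E Z_1^2Z_2^2\to(\int s\,d\nu)^2$. By exchangeability, the mean of $n\epsilon\|r[f]\|_N^2$ tends to $\int s\,d\nu$ and its variance tends to zero.

Part 2): Put $U(x,y)=\varphi(x)h(x,y)$ and $U_1(y)=\int U(x,y)\,d\nu(x)$, so that
\[
\langle r[f],\rho\varphi\rangle_N=N^{-2}\sum_{i\ne j}U(x_i,x_j).
\]
Since $U$ is centered in $y$, $\E[U(x_i,x_j)U(x_{i'},x_{j'})]$ vanishes unless $j=j'$ or $(i',j')=(j,i)$. Hence
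\[
\E\langle r[f],\rho\varphi\rangle_N^2\le\frac{\|U_1\|^2}N+\frac2{N^2}\iint U^2d\nu\,d\nu\le\frac{\|U_1\|^2}N+\frac{C\|\varphi\|^2}{Nn\epsilon}.
\]
Next,
\[
U_1(y)=\frac1\epsilon\int\mathsf k(x,y)(\varphi(x)-\varphi(y))(f(x)-f(y))\,d\nu(x)-\varphi(y)\calL^{un}_\epsilon f(y)-\int\kappa(x,y)\varphi(x)\calL_\epsilon f(x)\,d\nu(x).
\]
The last two terms have norm at most $C\|\varphi\|$. By Cauchy--Schwarz, the squared norm of the first is at most
\[
\frac C\epsilon\iint\mathsf k(x,y)(\varphi(x)-\varphi(y))^2d\nu\,d\nu\le\frac C{\epsilon^{d/2+1}}\int_0^1\!\!\int_{T\M}e^{-c|v|^2/\epsilon}|v|^2|\nabla\varphi(\exp_xtv)|^2\,dv\,dV(x)\,dt .
\]
Here we joined $x$ to $y=\exp_xv$ by a minimizing geodesic. We used that $|x-y|\ge c|v|$ and that the Jacobian of $\exp_x$ is bounded for such $v$. The geodesic flow preserves $|v|$ and the measure $dv\,dV$, so the right side is at most $C\|\nabla\varphi\|^2$.

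Part 3): The left side is $N^{-2}\sum_{i,j}\kappa(x_i,x_j)F(x_i)$. The diagonal terms contribute $O(1/n)$. The rest has mean $(1-1/N)\langle w_\epsilon,F\rangle$. Its kernel has bounded conditional means and second moment $O(\epsilon^{-d/2})$, so its variance is $O(N^{-1}+N^{-2}\epsilon^{-d/2})=O(N^{-1})$.
\end{proof}

\end{document}
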